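# Seeking Nash Equilibrium in Non-Cooperative Differential Games at the Optimal Exponential Rate without Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies $N$ players who act on an unknown nonlinear plant, measure only their own payoffs, and seek a Nash equilibrium (NE) of the steady-state game. The plant and payoffs are of class $C^r$ with $r\ge3$, and the linearized plant decays at rate $\lambda$. We give a sampled-data algorithm that converges locally and exponentially to the exact NE whenever the Jacobian of the pseudo-gradient is nonsingular there. Neither diagonal dominance nor monotonicity is required. The players do not communicate and their probing need not be synchronized, but they need bounds on the data, nonresonant probing periods and suitably small design parameters. With exact measurements and a common decay rate of the probing amplitude, the actions converge like $e^{-r\lambda t/2}$. For plants with at least $N+r+1$ states, no deterministic causal controller, even a centralized one, can guarantee a larger exponent. Small measurement errors of size $\nu$ leave an error $O(\sqrt\nu)$ if the amplitude is given a matching floor.

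## 1. Introduction

In markets, power grids and mobile sensor networks, several agents drive one dynamical system and each is rewarded according to its state. Often an agent knows neither the model nor the actions of the others, and has to find its equilibrium action from its own payoff.

Many NE seeking algorithms use more information than this. Dynamic gradient play [2] uses gradients. The recent scheme of [3] converges exponentially for nonlinear agents in strongly monotone games, but each agent knows its own model and loss and senses the others' actions.

Uncoupled learning also has structural limits [4]. Toonsi and Shamma [5] show that each isolated completely mixed NE of a polymatrix game is stabilized by some higher-order gradient play. Their dynamics depend on the game, and no member of their class works for all games. Asynchronous payoff-based learning has been analyzed under strong monotonicity [6] and under quasidominance [7].

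Extremum seeking handles unknown plants. Frihauf, Krstić and Başar [8] proved local convergence to a neighborhood of an NE at which the Jacobian of the pseudo-gradient is diagonally dominant. Zahedi, Khayatian, Arefi and Yin [1] added the amplitude law of [9], and their Theorem 2 asserts local exponential convergence to the NE itself. That assertion cannot hold on a full neighborhood, because every steady state with zero amplitude is a rest point of their scheme. This is the obstruction found by Atta and Guay [10], and it is acknowledged in [1, Remark 3]. For a single decision maker, exact convergence has been obtained asymptotically by Haring and Johansen [11], and exponentially by Yilmaz, Diagne and Krstić [12] through an exponentially decaying dither. For dynamic plants, the rate in [12] is a small fraction of a dither frequency that is itself small.

In this paper we obtain the convergence sought in [1] with a different algorithm, under weaker assumptions on the game and at the best possible rate. Each player extrapolates twice. It extrapolates its payoff, so as not to wait for the plant. It also extrapolates its own action history, which recovers its equilibrium action even when gradient play moves away from the NE.

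The extrapolation is a version of the Shanks transformation [13] with bounded coefficients; regularization of such schemes is studied in [14]. That an agent can compute the limit of a linear iteration from its own history is known from finite-time consensus [15, 16], and extrapolation of the output of an extremum seeking loop appears in [17]. We also use Carleman linearization [18], the decaying amplitude of [12], and collision-tolerant schedules in the spirit of [19].

The contributions are as follows.

- Diagonal dominance is replaced by nonsingularity. Under the stated tuning, unsynchronized players converge locally and exponentially to the exact NE, with a bound for small measurement errors (Theorem 2).
- For $C^r$ data, $r\ge3$, and plant decay rate $\lambda$, the exponent $r\lambda/2$ is attained. It is optimal among deterministic causal controllers when there are at least $N+r+1$ states (Theorem 3).
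- Suppose that the plant is stable at every action and that the pseudo-gradient is proper with an everywhere nonsingular Jacobian. Then convergence is semiglobal in the actions, provided that the plant starts near steady state and the players share finitely many restart times (Corollary 1).

Section 2 states the problem and the algorithm. Section 3 contains the convergence analysis and the lower bound. Section 4 treats an example, and Sections 5 and 6 give a discussion and a conclusion. Three lemmas are proved in the appendices.

## 2. Preliminaries

We write $|\cdot|$ for the maximum norm and its induced matrix norm. As in [1], consider
$$
\dot x=f(x,u),\qquad J_i=j_i(x),\qquad i=1,\dots,N, \tag{1}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^N$. Player $i$ chooses $u_i$ and measures only $J_i$. Fix an integer $r\ge3$ and constants $\lambda>0$ and $L\ge1$.

**Assumption 1.** There is a point with $f(x^*,u^*)=0$. Within distance $1/L$ of it, $f$ and the $j_i$ are $C^r$, and their partial derivatives of orders $1,\dots,r$ are bounded by $L$.

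**Assumption 2.** The matrix $A=\partial_xf(x^*,u^*)$ satisfies $|e^{At}|\le Le^{-\lambda t}$ for $t\ge0$.

The implicit function theorem gives a $C^r$ map $l$ near $u^*$ with $l(u^*)=x^*$ and $f(l(u),u)=0$. The size of its domain and the bounds on its derivatives depend only on $(N,n,r,\lambda,L)$. The steady-state payoffs, the pseudo-gradient and its Jacobian are
$$
h_i=j_i\circ l,\qquad F_i=\frac{\partial h_i}{\partial u_i},\qquad \Delta=DF(u^*). \tag{2}
$$

**Assumption 3.** $F(u^*)=0$ and $|\Delta^{-1}|\le L$.

Every interior NE of the steady-state game satisfies $F(u^*)=0$. Let $\mathcal G$ be the class of games that satisfy Assumptions 1–3 with given $(N,n,r,\lambda,L)$. Assumptions 1–4 of [1] imply ours for every $r$, with suitable $\lambda$ and $L$.

We first define the extrapolation. Given $Y=(y_0,\dots,y_{2m})$ and $B\ge1$, let $p$ be any solution of the linear program
$$
\min_{p\in\mathbb R^{m+1}}\ \max_{0\le s<m}\Big|\sum_{k=0}^m p_k(y_{s+k+1}-y_{s+k})\Big|
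\quad\text{subject to}\quad \sum_kp_k=1,\quad \sum_k|p_k|\le B. \tag{3}
$$
Put $E_{m,B}(Y)=\sum_{k=0}^mp_ky_k$. From now on,
$$
m=\binom{n+r-1}{n}-1,\qquad W=4N-1,\qquad R=(2N+1)W .
$$

Player $i$ has a start time $s_i\in[0,1]$, a probing period $T_i$, a sampling interval $\tau_i$ and a gain $\kappa_i$. It also fixes an integer $q_i$ with $H_i:=q_iT_i\in[1,2]$. Its $k$-th *burst*, $k\ge0$, is the interval $[t_{i,k},t'_{i,k}]$, where
$$
t_{i,k}=s_i+kT_i,\qquad t'_{i,k}=t_{i,k}+4m\tau_i .
$$
Its nominal action $\hat u_i$ is right-continuous and changes only at the times $t'_{i,k}$. The algorithm has three parts.

*Probing.* The player applies $u_i=\hat u_i$, except in the second half of burst $k$, where
$$
u_i=\hat u_i+a_{i,k},\qquad a_{i,k}=\alpha_ie^{-\rho_ikT_i}+\beta_i. \tag{4}
$$
Let $Y^-$ and $Y^+$ be its measured payoffs at the times $t_{i,k}+s\tau_i$, for $0\le s\le2m$ and $2m\le s\le4m$ respectively. With $B=\tau_i^{-m-1}$, it computes
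$$
\gamma_{i,k}=\frac{E_{m,B}(Y^+)-E_{m,B}(Y^-)}{a_{i,k}},\qquad
g_{i,k}=\operatorname{median}(\gamma_{i,k-2N+2},\dots,\gamma_{i,k}). \tag{5}
$$
For $k<2N-2$ it sets $g_{i,k}=0$.

*Gradient step.* If $k+1$ is not a multiple of $Rq_i$, then
$$
\hat u_i(t'_{i,k})=\hat u_i(t_{i,k})+\kappa_iT_ig_{i,k}. \tag{6}
$$

*Reset.* If $k+1$ is a multiple of $Rq_i$, the player takes the $R$ *records* $\hat u_i(t_{i,k+1}-sH_i)$, $s=R,\dots,1$. It splits them, in chronological order, into $W$ consecutive *blocks* $V_1,\dots,V_W$ of length $2N+1$, and sets
$$
\hat u_i(t'_{i,k})=\operatorname*{median}_{1\le w\le W}E_{N,\,\kappa_i^{-N-1}}(V_w). \tag{7}
$$

The design parameters satisfy
$$
\begin{gathered}
T_i=\varepsilon\tilde T_i,\qquad \kappa_i\in[\kappa,2\kappa],\qquad \tau_i\in[\tau,2\tau],\\
\alpha_i\in[\alpha,2\alpha],\qquad \beta_i\in[\beta,2\beta],\qquad \rho_i\in[\rho,\bar\rho].
\end{gathered}\tag{8}
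$$
Here $0<\rho\le\bar\rho$ and $0\le\beta\le\alpha$. The positive numbers $\kappa,\varepsilon,\tau,\alpha$ are small and are chosen in this order.

**Assumption 4.** The numbers $\tilde T_i>0$ satisfy $q\tilde T_i\notin\tilde T_j\mathbb Z$ for $i\ne j$ and $q=1,\dots,2N-2$.

This holds for an open dense set of periods. Let $c_0>0$ be the smallest of the numbers $\tilde T_i$ and $\operatorname{dist}(q\tilde T_i,\tilde T_j\mathbb Z)$, with $i,j,q$ as in Assumption 4. We always require
$$
24m\tau\le\varepsilon c_0, \tag{9}
$$
so that every burst has length at most $\varepsilon c_0/3$. A burst is *clean* if it meets no burst of another player. The players do not know which bursts are clean.

Finally, put $\tilde u=\hat u-u^*$ and $\Gamma=\operatorname{diag}(\kappa_1,\dots,\kappa_N)$. Unless stated otherwise, $C$ denotes constants that depend only on $\mathcal G$, $\rho$, $\bar\rho$ and the $\tilde T_i$.

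## 3. Main Results

We first analyze the updates (6) and (7) when the clean bursts give accurate gradients. We then close the loop with the plant, and finally show that the rate cannot be improved.

### 3.1. Averaging analysis

Call $b:[0,\infty)\to(0,\infty)$ an *envelope* if $b$ is nonincreasing and $e^{\rho t}b(t)$ is nondecreasing. Then $b(s)\le e^{\rho|t-s|}b(t)$ for all $s,t\ge0$.

**Theorem 1.** *Let Assumptions 1–4 hold. For every sufficiently small $\kappa$ there are $\bar\varepsilon,K_0>0$, uniform over $\mathcal G$, with the following property. Let $\varepsilon\le\bar\varepsilon$, let (9) hold, and let $b$ be an envelope. Let $\hat u$ be generated on a bounded interval $[0,t^\dagger)$ by the median in (5) and by (6) and (7), from arbitrary real numbers $\gamma_{i,k}$. Suppose that $|\tilde u(0)|\le b(0)$ and that*
$$
|\gamma_{i,k}-(\Delta\tilde u(t_{i,k}))_i|\le b(t_{i,k}) \tag{10}
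$$
*for every clean burst that ends before $t^\dagger$. Then $|\tilde u(t)|\le K_0b(t)$ on $[0,t^\dagger)$.*

The proof uses two lemmas from Appendix A. For a polynomial $\chi$, let $\|\chi\|$ be the sum of the absolute values of its coefficients.

**Lemma 1.** *Let $m\ge1$ be any integer. Let $M$ be a real square matrix of size at most $m$ with $\det(I-M)\ne0$, and suppose that $\chi(z)=\det(zI-M)/\det(I-M)$ satisfies $\|\chi\|\le B$. If, for some vectors $c$ and $v$,*
$$
|y_s-y_*-c^\top M^sv|\le\eta,\qquad s=0,\dots,2m,
$$
*then $|E_{m,B}(Y)-y_*|\le(2m+1)B^2\eta$.*

The matrix $M$ may be unstable, and no rank condition is imposed on the data.

**Lemma 2.** *Under Assumption 4 and (9), at least $N$ of any $2N-1$ consecutive bursts of a player are clean.*

*Proof of Theorem 1.* Assume $\kappa\le1/2$ and $2NT_i\le1$ for all $i$. Put
$$
Z=1+\sup_{t<t^\dagger}|\tilde u(t)|/b(t).
$$
This is finite because there are finitely many updates before $t^\dagger$. All times below lie in $[0,t^\dagger)$. For an interval $U$, let $\operatorname{Var}(U)$ be the sum of the absolute sizes of all players' updates in $U$. We use twice that if more than half of a list lies in an interval, then so does its median.

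*Step 1: gradient steps.* For $k\ge2N-2$, let $U_{i,k}=[t'_{i,k}-(2N-1)T_i,\,t'_{i,k}]\cap[0,\infty)$. This interval contains the bursts used in $g_{i,k}$. By Lemma 2, $g_{i,k}$ lies between two estimates from clean bursts among them. Hence (10) gives $|g_{i,k}|\le CZb(t'_{i,k})$ and
$$
|g_{i,k}-(\Delta\tilde u(t))_i|\le C\operatorname{Var}(U_{i,k})+Cb(t'_{i,k}),\qquad t\in U_{i,k}. \tag{11}
$$
An interval of length at most $2R+2$ contains at most $1+(2R+2)/T_i$ updates of player $i$. Therefore, for any such interval $U$ and any $t\in U$,
$$
\text{the total size of the gradient steps in }U\text{ is at most }C\kappa Zb(t). \tag{12}
$$

*Step 2: most blocks are undisturbed.* Consider a reset of player $i$. Each of its blocks spans a time interval $[s,s+2NH_i]$. Call the block *good* if $s\ge3$ and no player resets during this span.

Only the player's very first block can have $s<3$. The $W$ spans are disjoint, contain no reset of player $i$, and lie in an interval of length less than $2R$. The resets of another player are at least $R$ apart, so they spoil at most two blocks. Thus at most $2N-1$ blocks are bad, and at least $2N>W/2$ are good.

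*Step 3: averaging over a good block.* For $t$ in the span of a good block and for every player $j$,
$$
\tilde u_j(t)-\tilde u_j(s)=\kappa_j\sum_{k:\ s<t'_{j,k}\le t}T_jg_{j,k}.
$$
Since $s\ge3$, every index in this sum exceeds $2N-2$. The intervals $U_{j,k}$ lie in $[s-1,t]$, and each instant belongs to at most $2N$ of them.

Each player resets at most once in $[s-1,s)$, and such a reset has size at most $CZb(s)$. Together with (12), this gives $\operatorname{Var}([s-1,t])\le CZb(s)$.

Integrate (11), for player $j$, over $[t'_{j,k}-T_j,t'_{j,k}]$ and sum over $k$. The total error is at most $C(1+\varepsilon Z)b(s)$. The union of these integration intervals differs from $[s,t]$ by a set of measure at most $2T_j$, which contributes a further $C\varepsilon Zb(s)$. Hence
$$
\Big|\tilde u(t)-\tilde u(s)-\int_s^t\Gamma\Delta\tilde u(\theta)\,d\theta\Big|\le C(1+\varepsilon Z)b(s).
$$
By Grönwall's inequality,
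$$
|\tilde u(t)-e^{(t-s)\Gamma\Delta}\tilde u(s)|\le C(1+\varepsilon Z)b(s). \tag{13}
$$

*Step 4: accuracy of a reset.* Put $M=e^{H_i\Gamma\Delta}$. By Assumption 3, each eigenvalue $\sigma$ of $H_i\Gamma\Delta$ satisfies $\kappa/L\le|\sigma|\le C\kappa$. For small $\kappa$ we have $|\sigma|\le1/2$, so that $|1-e^\sigma|\ge\kappa/(2L)$ and $|e^\sigma|\le2$. The polynomial of Lemma 1 then satisfies
$$
\|\chi\|\le(6L/\kappa)^N\le\kappa_i^{-N-1},
$$
again for small $\kappa$.

By (13), Lemma 1 applies to every good block, with $N$ in place of $m$ and $y_*=u_i^*$. Good blocks are a majority, and all blocks begin at most $2R$ before the reset. So at the reset time $t$,
$$
|\tilde u_i(t)|\le C\kappa^{-2N-2}(1+\varepsilon Z)b(t). \tag{14}
$$

*Step 5: closing the estimate.* Every time is at most $2R+1$ later than a reset of player $i$ or than time $0$. Combining (12), (14) and $|\tilde u(0)|\le b(0)$ gives
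$$
Z\le C\kappa^{-2N-2}+C\big(\kappa+\varepsilon\kappa^{-2N-2}\big)Z .
$$
Choose $\kappa$ with $C\kappa\le1/4$, and then $\bar\varepsilon$ with $C\bar\varepsilon\kappa^{-2N-2}\le1/4$. It follows that $Z\le K_0:=2C\kappa^{-2N-2}$. ∎

### 3.2. Analysis of the complete system

**Theorem 2.** *Consider (1) with the algorithm (4)–(8), under Assumptions 1–4. Put $\mu=\min\{\rho,\lambda\}$, and suppose that*
$$
\rho\ne\lambda,\qquad \rho+\bar\rho\le r\mu. \tag{15}
$$
*Choose $\kappa$, then $\varepsilon$, then $\tau$ sufficiently small. There are $\bar\alpha,K>0$ for which the following holds. Let $0<\alpha\le\bar\alpha$ and $0\le\beta\le\alpha$, let every measurement error be at most $\beta^2$ in absolute value, and let*
$$
|\hat u(0)-u^*|\le\alpha,\qquad |x(0)-x^*|\le\alpha .
$$
*Then, for all start times $s_i\in[0,1]$, the solution exists for all $t\ge0$ and*
$$
\begin{aligned}
|\hat u(t)-u^*|+|u(t)-u^*|&\le K(\alpha e^{-\rho t}+\beta),\\
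|x(t)-x^*|+\max_i|J_i(t)-h_i(u^*)|&\le K(\alpha e^{-\mu t}+\beta).
\end{aligned}\tag{16}
$$
*All choices are uniform over $\mathcal G$. In particular, with exact measurements, $\beta=0$ and $\rho=\bar\rho=r\lambda/2$, the actions converge like $e^{-r\lambda t/2}$, and the state and payoffs converge like $e^{-\lambda t}$.*

The plant transient is handled by the next lemma, which is proved in Appendix B.

**Lemma 3.** *Under Assumptions 1 and 2 there are $\bar\tau,\bar d>0$ with the following property. Let $\tau\le\bar\tau$, and let the input equal a constant $v$ on an interval of length $2m\tau_i$. Suppose that $|v-u^*|\le d$ and $|x(t)-x^*|\le d$ on this interval, where $d\le\bar d$. If $Y$ consists of the $2m+1$ equally spaced samples of $J_i$, each with error at most $\nu$, then*
$$
|E_{m,\tau_i^{-m-1}}(Y)-h_i(v)|\le C\tau^{-2m-2}(d^r+\nu).
$$

*Proof of Theorem 2.* Fix $\kappa$ and $\varepsilon$ as in Theorem 1, and fix $\tau\le\bar\tau$ satisfying (9). Put
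$$
b(t)=\alpha e^{-\rho t}+\beta,\qquad d(t)=\alpha e^{-\mu t}+\beta .
$$
Then $b$ is an envelope and $b\le d\le2\alpha$. Since $t_{i,k}-1\le kT_i\le t_{i,k}$,
$$
\alpha e^{-\bar\rho t_{i,k}}+\beta\le a_{i,k}\le Cb(t_{i,k}).
$$
By (15), it follows that at $t=t_{i,k}$
$$
\frac{d(t)^r}{a_{i,k}}\le2^{r-1}\big(\alpha^{r-1}e^{-(r\mu-\bar\rho)t}+\beta^{r-1}\big)\le2^{r-1}\alpha^{r-2}b(t),
\qquad \frac{\beta^2}{a_{i,k}}\le b(t). \tag{17}
$$

We claim that every clean burst satisfies
$$
|\gamma_{i,k}-(\Delta\tilde u(t_{i,k}))_i|\le Db(t_{i,k}), \tag{18}
$$
where $D\ge1$ is a constant, fixed below, that does not depend on $\alpha$ or $\beta$. We use induction over the distinct end times of the bursts. Let $t^\dagger$ be one of them. Assume that the solution exists up to the preceding end time, if there is one, and that (18) holds for the clean bursts ending before $t^\dagger$.

*The actions.* The input is now determined on $[0,t^\dagger)$. Theorem 1, with envelope $Db$, gives on this interval
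$$
|\tilde u(t)|+|u(t)-u^*|\le K_1b(t),\qquad K_1=2K_0D+C. \tag{19}
$$

*The state.* Put $\xi=x-x^*$. In the ball of Assumption 1 we have $\dot\xi=A\xi+w$ with $|w|\le C(|u-u^*|+|\xi|^2)$. Since $\rho\ne\lambda$ and $\mu\le\lambda$,
$$
\int_0^te^{-\lambda(t-s)}b(s)\,ds\le Cd(t),\qquad
\int_0^te^{-\lambda(t-s)}d(s)^2\,ds\le C\alpha\,d(t).
$$
For any fixed $K_2\ge1$ and small $\alpha$, as long as $|\xi|\le2K_2d$, variation of constants therefore yields
$$
|\xi(t)|\le(L+CK_1+CK_2^2\alpha)\,d(t).
$$
Take $K_2=L+CK_1+K_1+1$, and take $\alpha$ so small that $CK_2^2\alpha\le1$ and $4K_2\alpha<\min\{1/L,\bar d\}$. By continuity, the solution exists on $[0,t^\dagger]$ and satisfies
$$
|x(t)-x^*|\le K_2d(t). \tag{20}
$$

*The next estimate.* Suppose that a clean burst $(i,k)$ ends at $t^\dagger$. Write $v=\hat u(t_{i,k})$ and $a=a_{i,k}$. The input is $v$ in the first half of the burst and $v+a\mathbf e_i$ in the second, where $\mathbf e_i$ is the $i$-th unit vector. Apply Lemma 3 to both halves, with $d=K_2d(t_{i,k})$ and $\nu=\beta^2$. Taylor's theorem and $F(u^*)=0$ give
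$$
\Big|\frac{h_i(v+a\mathbf e_i)-h_i(v)}a-(\Delta(v-u^*))_i\Big|\le C\big(a+|v-u^*|^2\big).
$$
Using (17) and (19), we obtain
$$
|\gamma_{i,k}-(\Delta\tilde u(t_{i,k}))_i|\le C_1\big(1+K_2^r\alpha^{r-2}+K_1^2\alpha\big)\,b(t_{i,k}).
$$
Here $C_1$ depends on $\tau$, but not on $D$, $\alpha$ or $\beta$. Set $D=C_1+1$, which fixes $K_1$ and $K_2$. Since $r\ge3$, the right side is at most $Db(t_{i,k})$ for all small $\alpha$. None of the restrictions on $\alpha$ depends on $t^\dagger$, so the induction is complete.

Thus (19) and (20) hold for all time. The bound on $J_i$ follows because $j_i$ is Lipschitz and $h_i(u^*)=j_i(x^*)$. ∎

**Remark 1.** If the data are $C^\infty$, as in [1], then $r$ is arbitrary, and any exponent can be assigned to the actions. When $\lambda<\rho<r\lambda/2$, condition (15) leaves room for the players to use different decay rates. For small measurement errors bounded by $\nu$, the choice $\beta=\sqrt\nu$ gives an ultimate error $O(\sqrt\nu)$.

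The restriction to nearby initial actions can be removed by following the classical Newton homotopy.

**Corollary 1.** *Let $f$, the $j_i$ and $l:\mathbb R^N\to\mathbb R^n$ be $C^r$ everywhere, with $f(l(v),v)=0$. Suppose that for every $v$ the eigenvalues of $\partial_xf(l(v),v)$ have real parts below $-\lambda$ and $DF(v)$ is nonsingular. Suppose also that $|F(v)|\to\infty$ as $|v|\to\infty$, that measurements are exact, and that Assumption 4 and (15) hold. Then $F$ has a unique zero $u^*$. For each $c>0$ there is a version of the algorithm, with finitely many restarts at times common to all players, such that $|u(t)-u^*|=O(e^{-\rho t})$ whenever $|F(\hat u(0))|\le c$ and $|x(0)-l(\hat u(0))|\le\alpha^2$.*

*Proof.* By Hadamard's theorem [20], a proper $C^1$ map of $\mathbb R^N$ with an everywhere nonsingular Jacobian is a diffeomorphism. So $u^*$ exists and is unique. By compactness, one $L$ serves in Assumptions 1 and 2, and bounds $|DF(v)^{-1}|$, at all points $(l(v),v)$ with $|F(v)|\le c+1$.

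Suppose each player subtracts a constant $z_i$ from $\gamma_{i,k}$, where $|z|\le c+1$. The proof of Theorem 2 then applies unchanged, with $F-z$ in place of $F$ and $F^{-1}(z)$ in place of $u^*$. Fix its parameters for this $L$, with $\beta=0$.

During $[0,2]$, each player makes $2N-1$ bursts of amplitude $\alpha^2$ without updating, and stores the median $z_i^0$ of its estimates. Grönwall's inequality gives $|x-l(\hat u(0))|=O(\alpha^2)$ on $[0,2]$. Lemmas 2 and 3 then give $|z^0-F(\hat u(0))|=O(\alpha^2)$.

Put $z^p=(1-p/P)z^0$ and $v^p=F^{-1}(z^p)$ for $p=0,\dots,P$. For small $\alpha$, the pair $(x,\hat u)$ at time $2$ is within $\alpha/2$ of $(l(v^0),v^0)$. For large $P$, consecutive points $(l(v^p),v^p)$ are within $\alpha/2$ of each other.

Choose $t_*$ with $Ke^{-\mu t_*}\le1/2$. In stage $p=1,\dots,P$, the players restart the algorithm from their current nominal actions, use the offset $z^p$, and run for time $t_*$. By induction and (16), stage $p$ begins within $\alpha$ of $(l(v^p),v^p)$ and ends within $\alpha/2$ of it. The last stage has $v^P=u^*$ and is never stopped. ∎

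### 3.3. Optimality of the rate

Consider the linear plant with $n=N+r+1$ states
$$
\begin{aligned}
\dot z&=-\lambda z, & \dot y_0&=r\lambda(u_1-y_0),\\
\dot y_q&=r\lambda(y_{q-1}-y_q)\quad(1\le q\le r), & \dot w_i&=r\lambda(u_i-w_i)\quad(2\le i\le N).
\end{aligned}\tag{21}
$$
Let $z(0)=\alpha\in(0,1]$, and let all other states start at zero. Larger $n$ is covered by adding decoupled stable states. Let $\mathcal F_\alpha$ be the family of games with payoffs
$$
J_1=-y_r^2+2\delta y_r+\psi(z),\qquad J_i=-w_i^2\quad(i\ge2),\qquad |\delta|+\|\psi\|_{C^r(\mathbb R)}\le\alpha .
$$
Each has the unique NE $u^*=(\delta,0,\dots,0)$, with $\Delta=-2I$. All of them belong to $\mathcal G$ once $L$ is large enough in terms of $N,r,\lambda$. With $\hat u(0)=0$, they all satisfy the initial conditions of Theorem 2.

A *deterministic causal rule* assigns a locally bounded measurable input to every game in $\mathcal F_\alpha$, subject to one condition. If two games give the same payoffs on $[0,\theta]$ along the trajectory of the first, then their inputs agree on $[0,\theta]$. This includes centralized controllers that know (21) and measure the whole state and all payoffs continuously and exactly.

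**Theorem 3.** *For every $\alpha\in(0,1]$ and every deterministic causal rule, some game in $\mathcal F_\alpha$ has*
$$
\limsup_{t\to\infty}\frac1t\log|u(t)-u^*|\ge-\frac{r\lambda}2 .
$$

*Proof.* Suppose not. We construct games $G_k=(\delta_k,\psi_k)$ and times $\theta_k$, starting from $G_0=(0,0)$ and $\theta_{-1}=0$.

Given $G_k$, there are $\varrho_k\in(r\lambda/2,r\lambda)$ and $C_k$ such that its input satisfies $|u_1(t)-\delta_k|\le C_ke^{-\varrho_kt}$. Since $\varrho_k<r\lambda$, all the functions $y_q-\delta_k$ are $O(e^{-\varrho_kt})$.

Put $v=y_r-\delta_k$. By (21), its derivatives up to order $r$ are linear combinations of the $y_q-\delta_k$, so they too are $O(e^{-\varrho_kt})$. The derivatives of orders $1,\dots,r$ vanish at $t=0$. Hence $v$ extends as a $C^r$ function that is constant for $t\le0$.

Fix a smooth function $\varphi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $\theta\ge1$, define
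$$
\omega(\alpha e^{-\lambda t})=v(t)\varphi(t-\theta)\quad(t\in\mathbb R),\qquad \omega(z)=0\quad(z\le0).
$$
The function $\omega$ vanishes for $z\le\alpha e^{-\lambda(\theta+1)}$ and is constant for $z\ge\alpha$. Since $d/dz=-(\lambda z)^{-1}d/dt$,
$$
\|\omega\|_{C^r}\le C_k'e^{(r\lambda-\varrho_k)\theta},
$$
with $C_k'$ independent of $\theta$. Put $\sigma=e^{-r\lambda\theta/2}$ and
$$
\delta_{k+1}=\delta_k+\sigma,\qquad \psi_{k+1}=\psi_k-2\sigma(\delta_k+\omega).
$$
The first payoffs of $G_{k+1}$ and $G_k$ differ by $2\sigma(y_r-\delta_k-\omega(z))$. This vanishes on $[0,\theta]$ along the trajectory of $G_k$, so the two games receive the same input there.

Because $\varrho_k>r\lambda/2$, we can choose $\theta=\theta_k\ge\theta_{k-1}+1$ so large that, with $\sigma_k=e^{-r\lambda\theta_k/2}$,
$$
\sigma_k+\|\psi_{k+1}-\psi_k\|_{C^r}\le2^{-k-1}\alpha,\qquad C_ke^{-\varrho_k\theta_k}\le\sigma_k/2 .
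$$
All the $G_k$ then lie in $\mathcal F_\alpha$, and they converge to a game $G_\infty\in\mathcal F_\alpha$.

By induction, every later game has the same input and payoffs as $G_k$ on $[0,\theta_k]$. Passing to the limit in the payoffs and using causality, so does $G_\infty$. Since $\delta_\infty\ge\delta_k+\sigma_k$, the input of $G_\infty$ satisfies
$$
|u_1(\theta_k)-\delta_\infty|\ge\tfrac12e^{-r\lambda\theta_k/2}\qquad\text{for every }k .
$$
This contradicts the supposition. ∎

**Remark 2.** Theorems 2 and 3 show that, for $n\ge N+r+1$ and large $L$, the best exponent that can be guaranteed on $\mathcal G$ is exactly $r\lambda/2$. Decentralization, unsynchronized probing and the loss of diagonal dominance do not reduce it. The part of the transient that cannot be extrapolated has size $e^{-r\lambda t}$, and it hides a displacement of the equilibrium equal to its square root.

## 4. Example

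Consider the duopoly of [1, Section 4], whose plant is
$$
\dot x_1=-4x_1+x_1x_2+u_1,\qquad \dot x_2=-4x_2+u_2 .
$$
Its payoffs are polynomials in $x$, with steady-state values
$$
h_1=-u_1^2+\tfrac32u_1u_2-\tfrac5{32}u_1,\qquad h_2=-u_2^3+3u_1u_2 .
$$
The interior equilibria are $(25/64,\,5/8)$ and $(1/64,\,1/8)$. The second one is excluded in [1]. There,
$$
\Delta=\begin{bmatrix}-2&3/2\\3&-3/4\end{bmatrix},\qquad \det\Delta=-3 .
$$
For every positive diagonal $\Gamma$, the matrix $\Gamma\Delta$ has a positive eigenvalue. So this NE is unstable under gradient play for all positive gains.

Theorem 2 applies to it nevertheless. The plant eigenvalues are $-127/32$ and $-4$, so we may take $\lambda=127/32$. With $r=3$ we have $m=5$ and $R=35$, and the periods $(\tilde T_1,\tilde T_2)=(3,4)$ satisfy Assumption 4. For small design parameters and exact measurements, nearby actions converge to $(1/64,1/8)$ like $e^{-381t/64}$. This exceeds the decay rate of the plant itself.

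## 5. Discussion

The results cover games with strong strategic interaction, such as oligopolies in which a rival's output affects marginal profit more than a firm's own output does. Corollary 1 includes every quadratic steady-state game with nonsingular $\Delta$, provided that the plant meets its stability assumption.

The algorithm differs from that of [1]. It uses fast pulses, finite memory and small linear programs in place of sinusoids and filters. Its tuning needs $(N,n,r,\lambda,L)$. The amplitude follows a schedule, so (16) is a convergence estimate from the start time and does not assert stability uniformly in time. A lasting ability to reject disturbances requires $\beta>0$.

The algorithm seeks a regular zero of $F$ and does not test second-order conditions. The extrapolation is ill-conditioned, and the proofs give a small $\bar\alpha$ and a large $K$. We have not optimized these constants, and we report no simulations.

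## 6. Conclusion

For $C^r$ games with $r\ge3$ and a locally exponentially stable plant, suitably tuned players who see only their own payoffs can converge locally and exponentially to any interior NE at which the pseudo-gradient has a nonsingular Jacobian. They need neither communication nor synchronized probing. With exact measurements the exponent $r\lambda/2$ is attained, and for plants with at least $N+r+1$ states no deterministic causal controller guarantees a larger one.

## Appendix A. Extrapolation and collision estimates

*Proof of Lemma 1.* Let $\chi_0,\dots,\chi_m$ be the coefficients of $\chi$, padded with zeros. They sum to $1$. By the Cayley–Hamilton theorem,
$$
\Big|\sum_k\chi_k(y_{s+k}-y_*)\Big|\le B\eta,\qquad 0\le s\le m. \tag{22}
$$
Hence $\chi$ is feasible in (3), with cost at most $2B\eta$.

Let $p$ be a minimizer, and put $w_s=\sum_kp_k(y_{s+k}-y_*)$ for $0\le s\le m$. Optimality gives $|w_{s+1}-w_s|\le2B\eta$, and therefore $|w_s-w_0|\le2mB\eta$. Exchanging the order of summation and using (22) gives $|\sum_s\chi_sw_s|\le B^2\eta$. Finally,
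$$
E_{m,B}(Y)-y_*=w_0=\sum_s\chi_sw_s-\sum_s\chi_s(w_s-w_0),
$$
which is at most $(2m+1)B^2\eta$ in absolute value. ∎

*Proof of Lemma 2.* By (9), two bursts that meet have start times at most $\varepsilon c_0/3$ apart. Suppose that bursts $k$ and $k+q$ of player $i$, with $1\le q\le2N-2$, both meet bursts of the same player $j\ne i$. Subtracting the start times gives $\operatorname{dist}(qT_i,T_j\mathbb Z)\le2\varepsilon c_0/3$, contrary to the definition of $c_0$. So each of the other $N-1$ players spoils at most one of $2N-1$ consecutive bursts. ∎

## Appendix B. Taylor approximation of the transient

*Proof of Lemma 3.* Put $z=x-l(v)$ and $A_v=\partial_xf(l(v),v)$. Then $|z|\le Cd$ and $|A_v-A|\le Cd$. By Assumption 2 and Grönwall's inequality,
$$
|e^{A_vt}|\le Le^{(-\lambda+L|A_v-A|)t}.
$$
For small $\bar d$, the eigenvalues of $A_v$ therefore have real parts at most $-\lambda/2$.

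Let $\zeta$ be the vector of the $m$ monomials in $z$ of degrees $1,\dots,r-1$. Expand $f(l(v)+z,v)$, which vanishes at $z=0$, and $j_i(l(v)+z)$ to degree $r-1$. This gives
$$
\dot\zeta=\mathcal A\zeta+O(d^r),\qquad J_i=h_i(v)+c^\top\zeta+O(d^r),
$$
where $|\mathcal A|$, $|c|$ and the implied constants are at most $C$.

The matrix $\mathcal A$ is block triangular with respect to degree. Its diagonal block of degree $q$ represents the operator $\phi\mapsto\nabla\phi\cdot A_vz$ on homogeneous polynomials of degree $q$. In complex coordinates that make $A_v$ triangular, this operator is triangular on the lexicographically ordered monomials, and its diagonal entries are sums of $q$ eigenvalues of $A_v$. Hence every eigenvalue of $M=e^{\tau_i\mathcal A}$ has modulus at most $e^{-\lambda\tau_i/2}$. For small $\bar\tau$,
$$
\|\chi\|\le\Big(\frac2{1-e^{-\lambda\tau_i/2}}\Big)^m\le\Big(\frac8{\lambda\tau_i}\Big)^m\le\tau_i^{-m-1}.
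$$

We may assume $2m\tau_i\le1$. If $t_0$ is the start of the interval, variation of constants shows that the samples satisfy
$$
|y_s-h_i(v)-c^\top M^s\zeta(t_0)|\le Cd^r+\nu,\qquad s=0,\dots,2m .
$$
Lemma 1, with $B=\tau_i^{-m-1}\le\tau^{-m-1}$, completes the proof. ∎
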